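# Why Run $n$ Caches When One Ranking Will Do? Competitive Stack Algorithms for File Caching and $k$-Server

Claude

*Autonomous unpublished manuscript*

## Abstract

A *stack algorithm* keeps one ranking of the items and serves every cache size with a prefix of it. LRU does this competitively for ordinary paging. The standard competitive algorithms for items with unequal costs or sizes, and for the $k$-server problem, are instead built for one $k$ at a time. We show that any finite family of such algorithms can be replaced, online, by a single randomized stack algorithm. At every capacity simultaneously, and up to an additive constant, the cost grows by a factor of at most $e+\varepsilon$ for file caching and $4.15$ for servers on a bounded metric. The factor $e$ is optimal, even offline. Under a monotonicity condition, a deterministic conversion achieves $4+\varepsilon$ and $8+\varepsilon$, and the factor $4$ is optimal. Consequently, stack algorithms attain the optimal order of the deterministic and randomized competitive ratios for weighted paging, file caching and $k$-server.

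## 1 Introduction

A paging rule has the *stack property* if its cache of size $k$ is always contained in its cache of size $k+1$ (Mattson et al., 1970). Such a rule can manage all levels of an inclusive memory hierarchy, and extra memory never causes it an extra miss. LRU has this property and is $k$-competitive (Sleator & Tarjan, 1985).

The two guarantees separate once pages have different loading costs. The ratio of LRU is no longer bounded in terms of $k$, and its standard replacement, GreedyDual (Young, 1994), is not a stack algorithm. GreedyDual gives each loaded page a credit equal to its cost and makes room by lowering all credits until one reaches zero. On seven distinct pages of costs $12,16,2,18,10,5,1$, it ends with the page of cost $18$ in a cache of size two but not in a cache of size three. This raises the question we settle: *can one ranking be competitive at every capacity when items have costs, sizes, or positions in a metric space?*

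We take the goal of one ranking for all $k$ from Top-$k$ Learning-to-Defer (Montreuil et al., 2025). There, one $k$-independent surrogate bounds the top-$k$ loss for all $k$, so one ranking serves every cardinality. In that setting the optimal sets are already nested. In caching they need not be, and changing the ranking has a price. We construct a $k$-independent surrogate that bounds the excess cost of every prefix, and we keep it bounded while paying for all changes.

Our contributions are: (**i**) an **online conversion** of arbitrary caching or server algorithms into one stack algorithm, with constant loss at every capacity; (**ii**) the **exact price of the stack property** in file caching, which is $e$; (**iii**) a **deterministic conversion** with the optimal factor $4$; and (**iv**) **stack algorithms of optimal competitive order** for weighted paging, file caching and $k$-server.

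## 2 Related Work

**Stack Algorithms.** Mattson et al. (1970) showed that LRU and the offline optimum for ordinary paging are stack algorithms. Aggarwal et al. (1987) introduced a cost model for memory hierarchies. Chrobak & Noga (2000) proved that Move-To-Front is an optimal deterministic algorithm for the associated list problem. These works treat all items alike.

**Costs, Sizes and Metrics.** For a fixed capacity $k$, the deterministic ratio of weighted paging and file caching is $k$ (Young, 1994; 2002). The randomized ratio is $\Theta(\log k)$ (Fiat et al., 1991; Bansal et al., 2012; Adamaszek et al., 2012). For randomized $k$-server, a recent preprint (OpenAI, 2026) gives $O(\log^2 k)$ on every metric, matching the lower bound of Bubeck et al. (2023). These results do not require the states at different capacities to be nested.

**Nested Solutions.** The closest earlier technique is doubling for offline incremental problems, where the constants $4$ and $e$ come from online bidding (Chrobak et al., 2008; Lin et al., 2010). If the final costs of all the algorithms were known in advance, doubling would give our caching factors directly. Our lower bounds embed the bidding problem in file caching. We also use approachability and multiplicative weights (Blackwell, 1956; Arora et al., 2012), slow weight updates to absorb switching costs (Blum & Burch, 2000), and the matching potential for servers (Coppersmith et al., 1993).

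**Gap.** We know of no earlier stack algorithm whose ratio is bounded by any function of $k$ alone, even for weighted paging. The obstacle to doubling online is that capacities accumulate cost at very different and changing rates. A small cache may force many reorganizations while a large cache has almost no cost to charge them to.

## 3 Preliminaries

There are $n$ *levels* $k\in[n]$ and requests $\sigma_1,\dots,\sigma_T$. After request $t$, the state of every level must contain $\sigma_t$. Randomized algorithms face an oblivious adversary.

**File Caching.** Each file has a positive integer size and a nonnegative cost. The levels have integer capacities $c_1<\dots<c_n$, and every file has size at most $c_1$. A state of level $k$ is a set of files of total size at most $c_k$, initially empty. A level pays for each file that enters its state. *Weighted paging* is the case of unit sizes and $c_k=k$. Let $D>0$ bound the total cost of the files in any state.

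**Servers.** A state of level $k$ is a multiset of $k$ points of a metric space with distance $d$. Changing state costs the minimum-cost matching distance, written $\operatorname{dist}$. Let $D$ be $n$ times the diameter.

We assume $D<\infty$ throughout. Competitive ratios allow an additive constant that is independent of the request sequence. We write $\mathrm{OPT}_k$ for the offline optimum of level $k$ alone, with no nesting constraint.

**Definition 3.1 (Stack Algorithm).** A stack algorithm maintains states $\Pi^1_t\subseteq\dots\subseteq\Pi^n_t$, one per level. Its cost at level $k$ and time $t$ is $\ell_k(t)\in[0,D]$.

Equivalently, the states are prefixes of one ranking.

*Remark.* A caching algorithm can be made to load only on demand by passing to $\widetilde\Pi^k_t=\Pi^k_t\cap(\widetilde\Pi^k_{t-1}\cup\{\sigma_t\})$. This preserves nesting. It does not raise the cost, because whenever $\widetilde\Pi^k$ loads a file, $\Pi^k$ has loaded it since its previous request, or since the start.

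**Reference Algorithms.** We are given an online algorithm $A^k$ for each level, with states $A^k_t$ and costs $a_k(t)\in[0,D]$. For a sequence $f$ and a time interval $I$, we write $f(I)=\sum_{t\in I}f(t)$.

## 4 Merging $n$ Algorithms into One Ranking

### 4.1 From Reference Algorithms to Top-$k$ Selection

The ranking follows selected reference algorithms, which we call *leaders*. They are chosen using positive weights $\lambda_k(t)$ on the levels. Put
$$\Lambda_j(t)=\sum_{k\le j}\lambda_k(t),\qquad \Lambda_0=0,\qquad \Lambda_{n+1}=\infty,\qquad J_t(x)=\min\{j:\Lambda_j(t)\ge x\}.$$
Level $n+1$ is a dummy with $a_{n+1}=0$. Fix $\beta\ge2$ and $\theta\in[0,1)$, and define thresholds $x_i=\beta^{i+\theta}$ for $i\in\mathbb Z$.

**Definition 4.1 (Leader Assignment).** A $\delta$-assignment chooses online, for each $t\ge1$, a nondecreasing sequence $(j_i(t))_{i\in\mathbb Z}$ in $[n+1]$. It equals $1$ for all small $i$ and $n+1$ for all large $i$, and it satisfies
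$$\Lambda_{j_i(t)-1}(t)\le(1+\delta)x_i .$$
Set $j_i(0)=n+1$ and $s_i(t)=\mathbf 1\{j_i(t)\ne j_i(t-1)\}$. The *service mass* and *switching mass* of the assignment are
$$S=\sum_{t\le T}\sum_i x_i\,a_{j_i(t)}(t),\qquad N=\sum_{t\le T}\sum_i x_i\,s_i(t).$$

**Lemma 4.2 (Upper Bound on the Weighted Cost).** *Let $\kappa=\beta$ for file caching. For servers, assume $\beta>2$ and let $\kappa=\beta(\beta-1)/(\beta-2)$. Every $\delta$-assignment yields an online stack algorithm with*
$$\sum_{t\le T}\sum_k\lambda_k(t)\ell_k(t)\le(1+\delta)\,\kappa\,(S+DN).$$

The proof is in Appendix A.1. It rests on the fact that leader $i$ disturbs only levels of total weight $O(x_i)$.

### 4.2 A $k$-Independent Surrogate

Lemma 4.2 controls one weighted sum. We choose the weights so that this sum controls every level.

Let $\bar\ell_k(t)$ be the expectation of $\ell_k(t)$ over $\theta$, which may be random or fixed. Let $b_k(t)\in[0,D]$ be a benchmark that is computed online and does not depend on $\theta$. For parameters $\alpha,\eta>0$, define
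$$\lambda_k(1)=1,\qquad \lambda_k(t+1)=\lambda_k(t)\Big(1+\eta\big(\bar\ell_k(t)-\alpha b_k(t)\big)\Big).\tag{1}$$
Our surrogate is $\Phi_t=\sum_k\lambda_k(t)$. To analyze it, put
$$X=\sum_{t\le T}\sum_k\lambda_k(t)\bar\ell_k(t),\quad Y=\sum_{t\le T}\sum_k\lambda_k(t)b_k(t),\quad V=\sum_{t\le T}\sum_{j\le n}|\Lambda_j(t+1)-\Lambda_j(t)|.$$

**Lemma 4.3 (The Surrogate Controls Every Level).** *Let $\alpha_0\ge1$, $G\ge D$ and $0<\varepsilon\le1$. Use (1) with $\alpha=(1+\varepsilon)\alpha_0$ and $\eta=\varepsilon/(4\alpha nG)$. Then the weights stay positive. If*
$$X\le\alpha_0Y+G(V+n),\tag{2}$$
*then $\Phi_{T+1}\le n+1$, and for every $k$,*
$$\bar\ell_k([1,T])\le(1+\varepsilon)^2\alpha_0\,b_k([1,T])+\frac{4\ln(n+1)}{3\eta}.$$

The proof is in Appendix A.2. Condition (2) only requires the *weighted* switching cost to be paid for by the movement of the weights. This is why the levels may evolve on unrelated time scales.

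### 4.3 Theoretical Guarantees

Draw $\theta$ uniformly once, and take $j_i(t)=J_t(x_i)$ and $b_k=a_k$.

**Theorem 4.4 (Randomized Conversion).** *For any reference algorithms, deterministic or randomized, and any $\varepsilon\in(0,1]$, there is a randomized online stack algorithm such that, for every request sequence and every level $k$,*
$$\mathbb E\,\ell_k([1,T])\le(\gamma+\varepsilon)\,\mathbb E\,a_k([1,T])+O\!\left(\frac{nD\ln(n+1)}{\varepsilon}\right).$$
*Here $\gamma=e$ for file caching and $\gamma=20/(3\ln5)<4.15$ for servers.*

**Theorem 4.5 (Optimality of $e$).** *For every $\alpha<e$ there are finitely many files and capacities with the following property. For every $B$, there is a request sequence on which every randomized stack algorithm, even an offline one, satisfies*
$$\mathbb E\,\ell_k([1,T])>\alpha\,\mathrm{OPT}_k+B\quad\text{for some }k.$$

Appendices A.3 and A.4 contain the proofs. The comparison solutions in Theorem 4.5 are themselves online algorithms, so the constant $e$ in Theorem 4.4 cannot be lowered.

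## 5 Removing the Randomness

An adversary can predict the leaders of a deterministic algorithm. We therefore assume that larger reference caches obey the cost bounds of smaller ones.

**Definition 5.1 (Envelope).** Fix $K\ge0$. A nonnegative sequence $g$ is a *$K$-envelope at level $k$* if $a_j(I)\le g(I)+K$ for every $j\ge k$ and every time interval $I$.

The algorithm knows $K$ but not $g$. In applications, $g$ is a multiple of the cost sequence of an offline optimum.

**Lemma 5.2 (Monotone Benchmark).** *Given $K$, one can compute $b_k(t)$ online so that:*

1. *$D\ge b_1(t)\ge\dots\ge b_n(t)\ge b_{n+1}(t)=0$;*
2. *$a_k(I)\le b_k(I)+nK$ for every interval $I$;*
3. *$b_k(I)\le g(I)+nK$ for every interval $I$ and every $K$-envelope $g$ at level $k$.*

We now fix $\theta=0$ and replace a leader only after its cumulative weight has moved a definite distance from its threshold.

**Theorem 5.3 (Deterministic Conversion).** *For deterministic reference algorithms, $K\ge0$ and $\varepsilon>0$, there are a deterministic online stack algorithm and a constant $B=B(n,D,K,\varepsilon)$ such that*
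$$\ell_k([1,T])\le(\gamma+\varepsilon)\,g([1,T])+B$$
*for every request sequence, level $k$, and $K$-envelope $g$ at level $k$. Here $\gamma=4$ for file caching and $\gamma=8$ for servers.*

**Theorem 5.4 (Optimality of $4$).** *For file caching, Theorem 5.3 fails for every $\gamma<4$, even with $K=1$ and $g=a_k$.*

These three statements are proved in Appendices A.5–A.7.

## 6 Applications

We use the following results, each of which holds up to an additive constant.

- Landlord with capacity $c$ costs at most $c/(c-h+1)$ times the optimum with capacity $h\le c$ (Young, 2002).
- The work function algorithm with $j$ servers costs at most $2k\,\mathrm{OPT}_k$ for every $k\le j$ (Koutsoupias, 1999).
- Weighted paging and file caching with capacity $c$ have randomized $O(\log(c+1))$-competitive algorithms (Bansal et al., 2012; Adamaszek et al., 2012).
- Every metric has a randomized $O(\log^2(k+1))$-competitive $k$-server algorithm (OpenAI, 2026). Only the last entry of the table depends on this preprint.

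**Corollary 6.1.** *For every $\varepsilon>0$, each entry below is the competitive ratio, against $\mathrm{OPT}_k$, of a single stack algorithm at all levels $k\in[n]$.*

| Problem | Deterministic | Randomized |
|---|---|---|
| Weighted paging | $(4+\varepsilon)k$ | $O(\log(k+1))$ |
| File caching | $(4+\varepsilon)c_k$ | $O(\log(c_k+1))$ |
| $k$-server | $(16+\varepsilon)k$ | $O(\log^2(k+1))$ |

*The deterministic caching algorithm also has ratio $(4+\varepsilon)c_k/(c_k-c_h+1)$ at level $k$ against $\mathrm{OPT}_h$, for every $h\le k$.*

The proof is in Appendix A.8. Every entry matches, up to a constant factor, the worst-case lower bound for a single capacity (Sleator & Tarjan, 1985; Fiat et al., 1991; Bubeck et al., 2023).

## 7 Conclusion

One ranking suffices for weighted paging, file caching and $k$-server, at a constant loss for every capacity. For file caching, the best conversion factor is $e$ with randomization and $4$ without it under the envelope condition. Our lower bounds use unequal sizes, so the best constants for weighted paging and for servers remain open. Our additive terms depend on $n$ and $D$, and we do not treat unbounded metrics.

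## A Appendix

### A.1 Proof of Lemma 4.2

Let $I^k_t=\{i:j_{i+1}(t)>k\}$. For $t\ge1$ this set is upward closed and has a least element $i_0$, which satisfies $j_{i_0}(t)\le k$. In each model we construct numbers $m_i(t)\ge0$ with
$$\ell_k(t)\le\sum_{i\in I^k_t}m_i(t).\tag{3}$$
Exchanging the order of summation then gives
$$\sum_k\lambda_k(t)\ell_k(t)\le\sum_i m_i(t)\,\Lambda_{j_{i+1}(t)-1}(t)\le(1+\delta)\beta\sum_i x_im_i(t).\tag{4}$$
It remains to bound $M=\sum_{t\le T}\sum_i x_im_i(t)$.

**File caching.** Let $A^{n+1}_t$ be the set of all files, and define
$$\Pi^k_t=\bigcap_{i\in I^k_t}A^{j_i(t)}_t .$$
These sets contain $\sigma_t$ and increase with $k$. The set $\Pi^k_t$ fits in capacity $c_k$ because $j_{i_0}(t)\le k$. Put $m_i(t)=a_{j_i(t)}(t)+Ds_i(t)$.

If $s_i(t)=1$ for some $i\in I^k_t$, then (3) holds because $\ell_k(t)\le D$. This case includes $t=1$.

Otherwise, no leader with index at least $i_0$ has changed. Then $j_{i_0}(t-1)\le k<j_{i_0+1}(t-1)$, so $I^k_{t-1}=I^k_t$. A file that enters the intersection must enter one of its members, which gives (3).

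Since $M=S+DN$, (4) proves the claim.

**Servers.** Maintain a list of points $y_1,\dots,y_n$, and let $\Pi^k$ be its prefix of length $k$. On request $p=\sigma_t$, write $j_i=j_i(t)$ and process the indices with $j_i\le n$ in decreasing order.

If $p\in\Pi^{j_i}$, do nothing. Otherwise take a minimum-cost matching between $\Pi^{j_i}$ and $A^{j_i}_t$. Let $r\le j_i$ be a slot matched to $p$, and put $m_i(t)=d(y_r,p)$.

- If $j_{i+1}=n+1$, overwrite $y_r$ by $p$.
- Otherwise, the step for $i+1$ has left $p$ in a slot $r'\in(j_i,j_{i+1}]$. Exchange $y_r$ and $y_{r'}$.

Stop after the first index with $j_i=1$, and set all unspecified $m_i(t)$ to zero. At this point $y_1=p$, so every level serves the request. The step for $i$ changes only prefixes of length less than $j_{i+1}$, each by distance at most $m_i(t)$. This proves (3).

Let $\Psi_i(t)=\operatorname{dist}(\Pi^{j_i(t)}_t,A^{j_i(t)}_t)$, with $\Psi_i(t)=0$ when $j_i(t)=n+1$. During request $t$, this potential changes as follows:

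- a change of leader raises it by at most $D$;
- the move of the reference algorithm raises it by at most $a_{j_i}(t)$;
- the step for each $i'>i$ raises it by at most $m_{i'}(t)$;
- the step for $i$ lowers it by at least $m_i(t)$;
- the steps for $i'<i$ leave it unchanged, because $j_{i'+1}\le j_i$.

Therefore
$$m_i(t)+\Psi_i(t)-\Psi_i(t-1)\le a_{j_i}(t)+Ds_i(t)+\sum_{i'>i}m_{i'}(t).$$
This also holds when $j_i=n+1$, as the left side is then nonpositive.

Multiply by $x_i$ and sum over $i$ and $t$. The sums converge absolutely, because the coefficients of $x_i$ are bounded and vanish for large $i$. Using $\Psi_i(0)=0$ and $\sum_{i<i'}x_i=x_{i'}/(\beta-1)$, we obtain
$$M\le S+DN+\frac{M}{\beta-1}.$$
Thus $M\le\frac{\beta-1}{\beta-2}(S+DN)$, and (4) proves the claim. ∎

### A.2 Proof of Lemma 4.3

Let $z_k(t)=\eta(\bar\ell_k(t)-\alpha b_k(t))$. Then $|z_k(t)|\le\eta\alpha D\le\varepsilon/4$, so the weights stay positive.

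Each weight occurs in at most $n$ partial sums. Hence $V\le n\eta(X+\alpha Y)$, and so $GV\le\frac\varepsilon4(X+\alpha Y)$. Also $\alpha_0\le(1-\frac\varepsilon2)\alpha$. Substituting both bounds in (2) gives
$$\left(1-\tfrac\varepsilon4\right)(X-\alpha Y)\le Gn .$$
By (1),
$$\Phi_{T+1}=n+\eta(X-\alpha Y)\le n+\tfrac43\eta Gn\le n+1 .$$

Now use $\lambda_k(T+1)\le\Phi_{T+1}$ and $\ln(1+z)\ge z-z^2\ge z-\frac\varepsilon4|z|$ for $|z|\le\varepsilon/4$. This gives
$$\frac{\ln(n+1)}{\eta}\ge\left(1-\tfrac\varepsilon4\right)\bar\ell_k([1,T])-\left(1+\tfrac\varepsilon4\right)\alpha\,b_k([1,T]).$$
The claim follows from $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

### A.3 Proof of Theorem 4.4

Condition on the random choices of the reference algorithms, and draw $\theta$ independently and uniformly from $[0,1)$. The choice $j_i(t)=J_t(x_i)$ is a $0$-assignment. Run the algorithm of Lemma 4.2 with the weights (1) and $b_k=a_k$.

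The weights are defined through expectations over $\theta$, so they do not depend on the value drawn. They can be computed online. Indeed, the run up to time $t$ is piecewise constant in $\theta$ with at most $nt$ breakpoints, so each expectation is a finite sum.

For measurable $f\ge0$, the substitution $x=\beta^{i+\theta}$ gives
$$\mathbb E\sum_i x_if(x_i)=\frac1{\ln\beta}\int_0^\infty f(x)\,dx .$$
For $k\le n$, the set $\{x>0:J_t(x)=k\}$ has length $\lambda_k(t)$. Hence $\mathbb E S=Y/\ln\beta$.

For $t\ge2$, $J_t(x)\ne J_{t-1}(x)$ only if $x$ lies between $\Lambda_j(t-1)$ and $\Lambda_j(t)$ for some $j\le n$. At $t=1$, exactly the thresholds $x_i\le n$ switch. Hence $\mathbb E N\le(V+n)/\ln\beta$.

Taking expectations in Lemma 4.2 gives (2) with $\alpha_0=\kappa/\ln\beta$ and $G=\alpha_0D$. These constants do not depend on $\alpha$ or $\eta$, so Lemma 4.3 applies. Choose $\beta=e$ for caching and $\beta=5$ for servers, so that $\alpha_0=\gamma$. Finally, rescale $\varepsilon$ and average over the reference algorithms. ∎

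### A.4 Proof of Theorem 4.5

**The instance.** Take files $f_1,\dots,f_n$, where $f_k$ has size $2^{n-k}$, and a file $z$ of size $2^n$ and cost zero. Let $c_k$ be the total size of all files minus $2^{n-k}$. Every file fits in capacity $c_1$.

Requests come in rounds, each starting with $z$. At the first request, the reference algorithm $A^k$ loads every file except $f_k$. Afterwards it exchanges $f_k$ and $z$ whenever the absent one is requested.

**A chain of absent files.** Consider any stack algorithm just after a request to $z$. The files absent from level $k$ have total size at least $2^{n-k}$, while $f_{k+1},\dots,f_n$ have total size $2^{n-k}-1$. So some $f_i$ with $i\le k$ is absent from level $k$. By nesting, it is absent from all lower levels too.

Apply this observation to level $n$, then to level $i-1$, and so on. We obtain integers $0=u_0<u_1<\dots<u_q=n$ such that
$$f_{u_{s-1}+1}\text{ is absent from levels }1,\dots,u_s\qquad(1\le s\le q).\tag{5}$$

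**The bound.** Let $\tau=n^{-1/2}$ and give $f_i$ the cost $e^{-\tau(i-1)}$. Each round requests $z,f_1,\dots,f_n$. Weight the levels by $\mu_k>0$, where $\mu_1+\dots+\mu_k=e^{\tau k}$.

By (5) and $e^y\ge ey$, the weighted cost of the stack algorithm in each round is at least
$$\sum_s e^{\tau(u_s-u_{s-1})}\ge e\tau n .$$
Apart from the initial loading, the weighted cost of the reference algorithms in each round is
$$e^\tau+(n-1)(e^\tau-1)\le e^\tau(1+\tau n).$$
The ratio of these two bounds tends to $e$ as $n\to\infty$. Fix $n$ so that it exceeds $\alpha$. Then $\sum_k\mu_k\big(\mathbb E\,\ell_k([1,T])-\alpha\,a_k([1,T])\big)$ grows linearly in the number of rounds, uniformly over stack algorithms. Since $\mathrm{OPT}_k\le a_k([1,T])$, the claim follows. ∎

### A.5 Proof of Lemma 5.2

Put $K_j=(n+1-j)K$, $b_{n+1}=0$ and $q_j(0)=0$. At time $t$, for $j=n,\dots,1$, compute
$$v=q_j(t-1)+a_j(t)-b_{j+1}(t),\qquad b_j(t)=b_{j+1}(t)+(v-K_j)_+,\qquad q_j(t)=\min\{K_j,v_+\}.$$
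Call $t$ an *overflow* for $j$ if $v>K_j$.

Since $q_j\le K_j$, we have $b_{j+1}(t)\le b_j(t)\le\max\{b_{j+1}(t),a_j(t)\}$. This proves part 1. Moreover,
$$a_j(t)-b_j(t)\le q_j(t)-q_j(t-1),\quad\text{with equality if }v\ge0.\tag{6}$$
Summing (6) over $I$ proves part 2.

For part 3, we show that $b_j(I)\le g(I)+K_j$ for all $j\ge k$. We use downward induction on $j$, the case $j=n+1$ being trivial. For fixed $j$, we use induction on the length of $I=(s,t]$.

If $I$ contains no overflow, then $b_j(I)=b_{j+1}(I)$ and we are done. Otherwise, let $t'$ be its last overflow, and let $r<t'$ be the last time with $q_j(r)=0$. Equality holds in (6) throughout $(r,t']$, and $q_j(t')=K_j$.

- If $r\le s$, then $b_j((s,t'])\le a_j((s,t'])$.
- If $r>s$, then $b_j((r,t'])=a_j((r,t'])-K_j$. By induction on the length, $b_j((s,r])\le g((s,r])+K_j$.

In both cases, the envelope condition gives $b_j((s,t'])\le g((s,t'])+K$. On $(t',t]$ we have $b_j=b_{j+1}$, so $b_j((t',t])\le g((t',t])+K_{j+1}$. Adding the two bounds completes the induction. ∎

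### A.6 Proof of Theorem 5.3

Take $\theta=0$, $0<\delta\le1/4$, and the benchmark of Lemma 5.2. Set $j_i(1)=J_1(x_i)$. At each later time, keep the current leader $j$ of threshold $i$ if
$$\Lambda_{j-1}(t)\le(1+\delta)x_i\quad\text{and}\quad\Lambda_j(t)\ge(1-\delta)x_i.\tag{7}$$
Otherwise replace it by $J_t(x_i)$, which satisfies (7).

**This is a $\delta$-assignment.** If $j_i(t)>j_{i+1}(t)$, then (7) gives $(1-\delta)\beta\le1+\delta$, which is false. Condition (7) also forces $j_i(t)=1$ for small $i$ and $j_i(t)=n+1$ for large $i$.

**Switching mass.** Interpolate each $\Lambda_j$ linearly in time. When leader $j$ is chosen for threshold $i$, we have $\Lambda_{j-1}<x_i\le\Lambda_j$. Before it is replaced, either $\Lambda_{j-1}$ crosses $[x_i,(1+\delta)x_i]$ or $\Lambda_j$ crosses $[(1-\delta)x_i,x_i]$. Charge the replacement to this movement, which has length $\delta x_i$.

The windows $[(1-\delta)x_i,(1+\delta)x_i]$ are pairwise disjoint, and successive charges to one window use disjoint periods of time. So no movement is charged twice. The switches at $t=1$ contribute $\sum_{x_i\le n}x_i\le2n$. Hence
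$$N\le2n+V/\delta\le(V+n)/\delta .$$

**Service mass.** Every maximal period in which threshold $i$ has a fixed leader $j\le n$ begins with a switch. Part 2 of Lemma 5.2 therefore gives
$$S\le\sum_{t\le T}\sum_i x_ib_{j_i(t)}(t)+nKN .$$
If $x\le(1-\delta)x_i$, then $J_t(x)\le j_i(t)$ by (7). By part 1,
$$\sum_k\lambda_k(t)b_k(t)=\int_0^\infty b_{J_t(x)}(t)\,dx\ge(1-\delta)\sum_i(x_i-x_{i-1})\,b_{j_i(t)}(t).$$
Since $x_i-x_{i-1}=(1-1/\beta)x_i$, we obtain
$$S\le\frac{\beta}{(\beta-1)(1-\delta)}\,Y+nKN .$$

**Combining the bounds.** Lemma 4.2 now gives (2) with
$$\alpha_0=\frac{1+\delta}{1-\delta}\cdot\frac{\kappa\beta}{\beta-1},\qquad G=\frac{(1+\delta)\kappa(D+nK)}{\delta}.$$
Choose $\beta=2$ for caching and $\beta=4$ for servers. Then $\kappa\beta/(\beta-1)$ equals $4$ and $8$, respectively. Apply Lemma 4.3 and part 3 of Lemma 5.2, taking $\delta$ and the parameter $\varepsilon$ of Lemma 4.3 sufficiently small. ∎

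### A.7 Proof of Theorem 5.4

Fix $1\le\alpha<4$. We first recall the standard lower bound for bidding. For all large $n$, every integer sequence $0=u_0<\dots<u_q=n$ has an index $s$ with
$$U_s:=u_1+\dots+u_s>\alpha(u_{s-1}+1).\tag{8}$$

Suppose no such index exists. Choose $\alpha'\in(\alpha,4)$ and an integer $s_0\ge2$ such that $\alpha(u+1)\le\alpha'u$ for all $u\ge s_0$. For $s>s_0$ we have $u_{s-1}\ge s_0$, so $U_s\le\alpha'(U_{s-1}-U_{s-2})$. The ratios $y_s=U_s/U_{s-1}$ then satisfy
$$1<y_s\le\alpha'\Big(1-\frac1{y_{s-1}}\Big)\le\min\Big\{4,\ \frac{\alpha'}4\,y_{s-1}\Big\}.$$
Thus $q$ is bounded in terms of $\alpha$. Since $u_s\le\alpha(u_{s-1}+1)$, so is $n=u_q$. This proves (8) for large $n$.

Now use the instance of Appendix A.4, with cost one for every $f_i$. In each round, the adversary requests $z$ and reads off the chain (5). It picks $s$ satisfying (8) and requests $f_1,\dots,f_r$, where $r=u_{s-1}+1$.

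Summed over the levels, the stack algorithm pays at least $U_s>\alpha r$ in this round. Apart from the initial loading, the reference algorithms pay $r\ge1$ in total. Repeating the round rules out every factor below $\alpha$, whatever the additive constant.

It remains to check the envelope condition. All reference algorithms have the same initial cost. For $j>k$, algorithm $A^j$ pays in a round only after $A^k$ has paid in that round. Hence $a_j(I)\le a_k(I)+1$ for every interval $I$, and $a_k$ is a $1$-envelope at level $k$. ∎

### A.8 Proof of Corollary 6.1

The randomized entries follow directly from Theorem 4.4.

For the deterministic entries, we first make the cited guarantees hold on time intervals. Restart each reference algorithm from its initial state whenever its simulated cost since the last restart reaches a large constant $L$. An epoch with simulated cost $C$ has actual cost at most $C+D\le L+2D$.

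Suppose the algorithm has a guarantee $\rho\,\mathrm{OPT}_h+K_0$, and let $o(t)$ be the costs of an optimal level-$h$ solution for the whole request sequence. A complete epoch $E$ satisfies
$$L\le C\le\rho\,(o(E)+D)+K_0 .$$
For large $L$, its actual cost is therefore at most $(1+\varepsilon)\rho\,o(E)$. One value of $L$ works for the finitely many guarantees we use.

Any interval consists of complete epochs and at most two partial ones. Hence the restarted algorithm costs at most $(1+\varepsilon)\rho\,o(I)+K$ on every interval $I$, where $K=2(L+2D)$.

For Landlord and $h\le k$, the ratio $\rho=c_k/(c_k-c_h+1)$ is valid at all levels $j\ge k$, because $c/(c-c_h+1)$ is nonincreasing in $c$. For the work function algorithm and $h=k$, the ratio $\rho=2k$ is valid at all levels $j\ge k$. In both cases $(1+\varepsilon)\rho\,o$ is a $K$-envelope at level $k$. Apply Theorem 5.3 and rescale $\varepsilon$. ∎
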